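# Minimum Entropy Impurity Clustering Has No Constant-Factor Approximation under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of grouping $n$ count vectors into $k$ clusters of minimum total entropy impurity. It is known to be APX-hard and to have polylogarithmic approximations, which leaves open whether a constant factor can be achieved. We show that it cannot under a standard worst-case assumption, the randomized Gap Exponential Time Hypothesis: no polynomial-time algorithm has approximation ratio $o(\log\log n)$. This holds for 0/1 vectors of equal norm, and even if the algorithm may use $k\cdot2^{(\log n)^{0.4}}$ clusters. The same bound follows for Kullback–Leibler clustering and for maximum likelihood fitting of multinomial mixtures. Our reduction encodes satisfying assignments as subspaces and sparsifies them with a random bilinear map. Its analysis uses the polynomial Freiman–Ruzsa theorem to extract a subspace from any clustering of low entropy.

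## 1 Introduction

Many learning tasks require merging a large number of empirical distributions into a few groups. Examples are splitting a decision tree node on a categorical attribute (Breiman et al., 1984), clustering words by their class distributions (Dhillon et al., 2003) and quantizing the output of a channel (Kurkoski and Yagi, 2014). A standard criterion in all three is the conditional entropy of the label given the group, called the entropy impurity.

With two labels, an optimal grouping is found by sorting and dynamic programming (Kurkoski and Yagi, 2014). With $d$ labels much less is known. Chaudhuri and McGregor (2008) gave an $O(\log n)$-approximation for Kullback–Leibler (KL) clustering, which implies the same ratio for the impurity of vectors of equal norm. Cicalese et al. (2019) obtained the ratio $O(\log^2\min\{k,d\})$ for arbitrary vectors. Ackermann et al. (2011) proved NP-hardness. Cicalese et al. (2019) and Cicalese and Laber (2021) proved APX-hardness, which excludes some ratio $1+\epsilon$. To our knowledge this is the strongest published lower bound. It leaves open whether entropy impurity has a constant-factor approximation, as Gini impurity and $k$-means do.

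Related work treats other objectives. Bateni et al. (2019) maximize the information retained about a binary label. Bruno and Vaccaro (2026) show that the information bottleneck is NP-hard to approximate within an inverse-polynomial additive error.

**Main contribution:** Under Gap-ETH we rule out every constant ratio, and indeed every ratio $o(\log\log n)$, even for algorithms that use $k\cdot 2^{(\log n)^{0.4}}$ clusters (Corollary 6.1). We make no assumption about the hardness of random instances.

The proof draws on several earlier ideas.

- A subexponential reduction that detects violations through chance coincidences goes back to Aaronson et al. (2014).
- Bounding the number of spurious structures and then removing them at random follows Manurangsi (2017) and Chalermsook et al. (2017). We remove them with a random bilinear map. Isotropic subspaces of generic forms were studied by Buhler et al. (1987).
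- Feige and Kilian (1998) used zero knowledge to obtain coverings. Our secret sharing step is a variant of those of Dwork et al. (1992) and Ishai et al. (2003).
- The last step combines conditioning as in Barak et al. (2011), the entropic Balog–Szemerédi–Gowers argument (Tao, 2010; Gowers et al., 2025), and the main theorem of Gowers et al. (2025).

**Structure of the paper:** Section 2 defines the objectives and the hypothesis, and Section 3 collects notation and entropy facts. Section 4 gives the reduction. Section 5 treats satisfiable formulas. Section 6 treats formulas that are far from satisfiable and states the hardness result. All proofs are in the appendix.

## 2 Problem formulation

Logarithms are in base 2, and $H$ denotes Shannon entropy. The input consists of nonzero vectors $p_1,\dots,p_n\in\mathbb N^d$ and an integer $k$. For a cluster $C$ let $p_C=\sum_{j\in C}p_j$, and write $\bar p=p/\|p\|_1$. We seek a partition into at most $k$ clusters that minimizes the *entropy impurity*
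$$\sum_C\|p_C\|_1\,H(\bar p_C).\tag{2.1}$$

We also consider two related objectives. *KL clustering* minimizes
$$\sum_C\sum_{j\in C}\mathrm{KL}(\bar p_j\,\|\,\bar p_C)\tag{2.2}$$
for vectors of equal norm. *Fitting a mixture of $k$ multinomials* minimizes the negative log-likelihood
$$-\sum_{j}\log\sum_{c=1}^k\pi_c\prod_{y=1}^d q_c(y)^{p_j(y)}\tag{2.3}$$
over probability vectors $\pi,q_1,\dots,q_k$.

Our assumption is due to Dinur (2016) and Manurangsi and Raghavendra (2017).

**Hypothesis (Gap-ETH).** *There are constants $\beta,\gamma>0$ and $\Delta\in\mathbb N$ with the following property. Consider 3-CNF formulas with $\nu$ variables, each occurring at most $\Delta$ times. Call a formula* far *if every assignment violates at least $\gamma\nu$ clauses. No bounded-error randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{\beta\nu})$.*

The hypothesis is usually stated for formulas with $O(\nu)$ clauses. The bound on occurrences then follows from the linear-size reduction of Papadimitriou and Yannakakis (1991).

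## 3 Preliminaries and notation

All vector spaces are finite-dimensional over $\mathbb F=\mathbb F_2$. For a tuple $x=(y_1,\dots,y_r)\in V^r$ and $\alpha\in\mathbb F^r$, put $x(\alpha)=\sum_i\alpha_iy_i$. We write $\langle x\rangle$ for the span of the tuple. Given a bilinear map $B:V\times V\to\mathbb F^\ell$, a subspace $W$ is *isotropic* if $B$ vanishes on $W\times W$.

A set $\mathcal X\subseteq V^r$ of $n$ tuples defines a clustering instance. Its coordinates are the pairs $(\alpha,y)$ with $\alpha\ne0$ and $y\in V$. The tuple $x$ is represented by the 0/1 vector with ones at the $2^r-1$ coordinates $(\alpha,x(\alpha))$.

Let $X$ be uniform on $\mathcal X$. We identify a partition with the random variable $Z$ that gives the cluster of $X$, and define
$$\mathcal H(Z)=\frac1{2^r-1}\sum_{\alpha\neq0}H(X(\alpha)\mid Z).$$
The normalized sum of a cluster is the law of $(\alpha,X(\alpha))$ given that cluster, for a uniform $\alpha\neq0$. Hence
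$$\text{impurity}=n(2^r-1)\big[\log(2^r-1)+\mathcal H(Z)\big],\qquad \text{KL cost}=n\,\mathcal H(Z).\tag{3.1}$$

**Example 1.** *Let $W$ be a subspace of dimension $w$. The cluster $W^r$ has $2^{rw}$ elements, yet each $X(\alpha)$ has entropy only $w$ on it. In our instances, a satisfiable formula yields a clustering by large subsets of such sets. For a far formula, clusters of this size force entropy $\Omega(rw)$.*

The *Ruzsa distance* between $V$-valued random variables is
$$\operatorname{dist}(Y,Y')=H(\tilde Y+\tilde Y')-\tfrac12H(Y)-\tfrac12H(Y'),$$
where $\tilde Y,\tilde Y'$ are independent copies of $Y,Y'$. An independent sum has at least the entropy of either summand, so
$$|H(Y)-H(Y')|\le2\operatorname{dist}(Y,Y').\tag{3.2}$$
We use the following form of the polynomial Freiman–Ruzsa theorem.

**Theorem 3.1** (Gowers et al., 2025, Theorem 1.8). *For any $V$-valued random variables $Y,Y'$ there is a subspace $K$ whose uniform distribution $U_K$ satisfies*
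$$\operatorname{dist}(Y,U_K)+\operatorname{dist}(Y',U_K)\le11\operatorname{dist}(Y,Y').$$

We also use submodularity. If $R_0$ is a function of $R_1$ and also a function of $R_2$, then
$$H(R_1,R_2)+H(R_0)\le H(R_1)+H(R_2).\tag{3.3}$$

## 4 A reduction from satisfiability to clustering

Fix a sufficiently small constant $\kappa\in(0,1/2]$. For a formula $\varphi$ with $\nu$ variables, set
$$\rho=\lfloor(\log\nu)/100\rfloor,\qquad r=\lfloor\kappa\rho\rfloor,\qquad w=\lceil\nu^{0.4}\rceil .$$
Throughout, $\nu$ is large and $o(\cdot)$ refers to $\nu\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $\kappa$.

The reduction represents an assignment by a subspace of a space $V$ of dimension $O(\nu/\rho)$. It can therefore list all $r$-tuples in $V$ in time $2^{O(\kappa\nu)}$. A typical tuple from the subspace reveals nothing about the assignment, while a large subspace of tuples determines it.

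> **Algorithm 1: The reduction**
>
> **Input:** a formula $\varphi$.
>
> 1. Build a secret-shared constraint system $\Psi$ and divide its variables into $N$ blocks.
> 2. Set $m=3N$ and $V=\mathbb F^m\times\mathbb F^N$. Draw independent uniform matrices $G_1,\dots,G_N\in\mathbb F^{2\rho\times m}$. They determine the *valid* tuples.
> 3. Tabulate a subprobability distribution $\mathcal D$ on $V^r$.
> 4. Group the valid tuples in the support of $\mathcal D$ by the value of $\lfloor\log(1/\mathcal D(x))\rfloor$. Let $\mathcal X_0$ be a group of largest mass. If no group has mass at least $1/\nu$, stop and answer "far".
> 5. Draw a uniform bilinear map $B:V\times V\to\mathbb F^\ell$, where $\ell=\lfloor(1-\varepsilon)m/w\rfloor$. Let $\mathcal X=\{x\in\mathcal X_0:\langle x\rangle\text{ is isotropic}\}$.
>
> **Output:** the instance defined by $\mathcal X$, with $n=|\mathcal X|$ and $k=\lfloor n\,2^{-(r-1)w}\rfloor$.

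**Details of the steps in Algorithm 1**

**Step 1.** Let $t=400$ and $T=(2\Delta+1)t+1$. Replace each variable of $\varphi$ by $T$ Boolean *shares*, whose sum stands for its value. Flipping the first share gives shares of its negation.

For a clause, let $(\lambda_1^i)_{i\le T}$, $(\lambda_2^i)_{i\le T}$, $(\lambda_3^i)_{i\le T}$ be the shares of the negations of its three literals. Give the clause its own copy of the grid graph on $[T]^3$, with one Boolean variable per edge. At the node $(i,j,l)$ impose the constraint
$$\text{sum of the incident edge variables}=\lambda_1^i\lambda_2^j\lambda_3^l .$$
Adding the constraints of a grid shows that the product of the three negated literals is zero. So these constraints imply the clause.

The resulting system $\Psi$ has $\Theta(\nu)$ variables. Each constraint involves at most nine variables, and each variable occurs in $O(1)$ constraints.

A *family* is the set of shares of one variable or the set of edges of one grid. Divide the variables into $N=\Theta(\nu/\rho)$ *blocks* of size at most $\rho$, so that no block contains two variables of the same family or of the same constraint. To do this, color the conflict graph with $O(1)$ colors and split the color classes.

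Each block meets $O(\rho)$ constraints. Hence there is a constant $\eta\in(0,1)$ with the following property.

> **(R)** If $\varphi$ is far, then for every assignment to $\Psi$, any set of blocks that meets all violated constraints has at least $9\eta N$ members.

We set $\varepsilon=\eta/200$.

**Step 2.** In a vector $y=(v,\sigma)\in V$ we call $v$ the *query* and $\sigma_i$ the *answer* of block $i$. If $G_iv$ is the $j$-th unit vector, we say that $y$ *opens* the $j$-th variable of block $i$, with value $\sigma_i$. The vector $y$ is *valid* if:

- **(V1)** $G_iv=0$ implies $\sigma_i=0$, for every $i$;
- **(V2)** no constraint has all its variables opened with values that violate it.

A tuple is *valid* if every vector in its span is valid.

**Step 3.** Suppose that $\varphi$ is satisfiable, and fix a satisfying assignment. Draw the shares uniformly subject to their sums. Then draw the edge variables uniformly subject to $\Psi$, which is possible because each grid is connected and its right-hand sides add up to zero. We call the outcome the *random solution*.

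Let $a_i\in\mathbb F^{2\rho}$ hold the values of block $i$ in its first $\rho$ coordinates, padded with zeros. Its last $\rho$ coordinates are independent uniform bits. Define the $m$-dimensional subspace
$$V_a=\big\{\big(v,(a_i\cdot G_iv)_{i\le N}\big):v\in\mathbb F^m\big\}.$$
All its vectors are valid.

The table $\mathcal D$ is the law of a uniform element of $V_a^r$, averaged over $a$, after a small set of query tuples has been discarded. Lemma B.3 computes it by a procedure that does not use the satisfying assignment. That procedure defines $\mathcal D$ for every formula.

**Theorem 4.1.** *Algorithm 1 runs in time $2^{O(\kappa\nu)}$, and its output has $n\le2^\nu$. If $\varphi$ is satisfiable, it stops at Step 4 with probability $o(1)$. Whenever it passes Step 4, with probability $1-o(1)$ over $B$,*
$$n\ \ge\ \bar n/2\ \ge\ 2^{rm/2},\qquad\text{where }\bar n=|\mathcal X_0|\,2^{-\ell r^2}.$$

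*Proof.* See Appendix B.

## 5 Upper bound on the impurity for satisfiable formulas

The space $V_a$ has about $2^{mw}$ subspaces of dimension $w$, and each is isotropic with probability $2^{-\ell w^2}\ge 2^{-(1-\varepsilon)mw}$. Many of them therefore survive Step 5. Since $\mathcal D$ is nearly constant on $\mathcal X_0$, the survivors cover $\mathcal X$ nearly evenly, and a random selection of them gives a good clustering.

**Theorem 5.1.** *If $\varphi$ is satisfiable, then with probability $1-o(1)$ Algorithm 1 outputs an instance that has a partition $Z$ into at most $k$ clusters with $\mathcal H(Z)\le w+1$.*

*Proof.* See Appendix C.

## 6 Entropy inequality and lower bound on the approximation ratio

For a far formula, a subspace with many valid vectors must satisfy an approximate linear condition for each of $\Omega(N)$ blocks or constraints. There are so few such subspaces that, from dimension $(1-\varepsilon)w$ on, none is even approximately isotropic.

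Now reveal $r$ independent linear combinations of a tuple one at a time, given its cluster. By Theorem 3.1, their conditional entropies can level off only near a subspace of the kind just excluded. So they must fall quickly to about $(1-\varepsilon)w$. Their sum is close to $rw$, which forces the first of them to be $\Omega(rw)$.

**Theorem 6.1.** *If $\varphi$ is far, then with probability $1-o(1)$ either Algorithm 1 stops at Step 4, or every partition $Z$ of its output into at most $k\,2^{\varepsilon rw/4}$ clusters satisfies*
$$\mathcal H(Z)\ge\varepsilon^2rw/900 .$$

*Proof.* See Appendix D.

Since $r$ is of order $\log\nu\ge\log\log n$, the two theorems give our main result.

**Corollary 6.1** (Hardness of approximation). *Assume Gap-ETH, and take any of the objectives (2.1), (2.2) and (2.3). For every $b\ge1$ there is $c>0$ such that no randomized algorithm running in time $O(\text{input size}^{\,b})$ achieves the following with probability $2/3$ on all instances with $n$ sufficiently large:*

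- *it uses at most $k\cdot2^{(\log n)^{0.4}}$ clusters or components, and*
- *its cost is at most $c\log\log n$ times the optimum for $k$ clusters or components.*

*For (2.1) and (2.2) this holds on 0/1 vectors of equal norm. In particular, none of the three problems has a polynomial-time constant-factor approximation.*

*Proof.* See Appendix D.

## 7 Conclusions

Under Gap-ETH, entropy impurity cannot be approximated within any constant factor, and allowing a polylogarithmic factor more clusters does not help. This separates it from Gini impurity and $k$-means.

We have not determined the exact order of the best ratio. Our bound is limited by the block size $\rho$. A random query opens a given constraint with probability $2^{-\Theta(\rho)}$, so the argument needs $\rho=O(\log\nu)$. A test that handles larger blocks could give a larger gap. We also leave open whether ETH alone suffices.

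## References

S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

M. R. Ackermann, J. Blömer, and C. Scholz. Hardness and non-approximability of Bregman clustering problems. ECCC TR11-015, 2011.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

M. Bateni, L. Chen, H. Esfandiari, T. Fu, V. Mirrokni, and A. Rostamizadeh. Categorical feature compression via submodular optimization. *ICML*, 2019.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

J. Buhler, R. Gupta, and J. Harris. Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups. *Journal of Algebra*, 108, 1987.

P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017.

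K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.

F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. *IEEE Transactions on Information Theory*, 67, 2021. arXiv:1812.07075.

F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.

I. S. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *Journal of Machine Learning Research*, 3, 2003.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57, 1998.

W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201, 2025.

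Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Transactions on Information Theory*, 60, 2014.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing*, 19, 2010.

## Appendix

### Appendix A: Random bilinear maps

A uniform bilinear map is a uniform linear map $V\otimes V\to\mathbb F^\ell$. It therefore vanishes on a fixed $j$-dimensional space of tensors with probability $2^{-\ell j}$.

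**Lemma A.1.** *Let $U\subseteq V$ be a fixed subspace of dimension $u\le r$. Let $W\supseteq U$ be a random subspace of fixed dimension $s\le w$, independent of $B$. Suppose that any $j\ge1$ vectors that are independent modulo $U$ all lie in $W$ with probability at most $2^{-j(m-w)}$. Put*
$$R=2^{\ell(s^2-u^2)}\Pr_W[W\text{ is isotropic}].$$
*Given that $U$ is isotropic, $R\in[\frac12,\frac32]$ except with probability at most $4\cdot2^{-\varepsilon m/3}$ over $B$.*

*Proof.* Condition on $U$ being isotropic. Then $\mathbb ER=1$. Let $W'$ be an independent copy of $W$, and write $\dim(W\cap W')=u+j$. The spaces $W\otimes W$ and $W'\otimes W'$ intersect in dimension $(u+j)^2$, so
$$\mathbb ER^2=\mathbb E\,2^{\ell((u+j)^2-u^2)}.$$
The exponent is at most $\ell j(w+r)\le j(1-\varepsilon/2)m$. By a union bound over $j$-tuples in $W$, each value $j\ge1$ has probability at most $2^{jw}2^{-j(m-w)}$. Thus
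$$\operatorname{Var}R\le\sum_{j\ge1}2^{-j(\varepsilon m/2-2w)}\le2^{-\varepsilon m/3}.$$
Chebyshev's inequality completes the proof. ∎

### Appendix B: The reduction

Call a set $J$ of variables of $\Psi$ *sparse* if it contains at most $t$ variables of each family.

**Lemma B.1.** *There is a polynomial-time procedure that, given $\varphi$ and a sparse set $J$, uses $O(|J|)$ random bits and outputs values for $J$. If $\varphi$ is satisfiable, the output has the law of the random solution restricted to $J$.*

*Proof.* Consider one grid. In each of its three directions, mark an index if the corresponding coordinate plane contains an endpoint of an edge in $J$. Mark the corresponding share too. At most $2t<T$ indices are marked in each direction.

Delete the edges in $J$. Every unmarked plane stays connected, and planes of different directions intersect. So all unmarked planes lie in one component. At a node of any other component, all three indices are marked.

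Given the shares, the values of the deleted edges are uniform among those that extend to a solution. They extend exactly when, for each component, the edges leaving it have the same sum as the right-hand sides inside it. These equations add up to $0=0$, so we may drop the equation of the component containing the unmarked planes. The remaining equations involve only marked shares. They are solvable for any right-hand sides, because the grid is connected.

Each variable of $\varphi$ has at most $t+2t\Delta<T$ shares that are marked or in $J$. All these shares are therefore independent and uniform. The procedure draws them, and then draws a uniform solution of the remaining equations in each grid. ∎

For $z=(z_1,\dots,z_N)\in(\mathbb F^{2\rho})^N$ write $G^\top z=\sum_iG_i^\top z_i$. Call $z$ *local* if it is supported on one block or on the blocks of one constraint. There are $O(\nu2^{18\rho})\le\nu^2$ local vectors.

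**Lemma B.2.** *With probability $1-o(1)$ the following hold.*

- **(G1)** *The rows of any $t+1$ of the matrices $G_i$ are jointly linearly independent.*
- **(G2)** *For any $j\le2N$ linearly independent local vectors, their images under $G^\top$ span a space of dimension at least $j-\eta N/2$.*

*Proof.* (G1) fails with probability at most $N^{t+1}2^{2\rho(t+1)-m}=o(1)$.

For a fixed list in (G2), the images are independent and uniform in $\mathbb F^{3N}$. Given the earlier images, each lies in their span with probability at most $2^{-N}$. So the list fails with probability at most $2^{2N}2^{-\eta N^2/2}$. There are only $\nu^{O(N)}=2^{o(N^2)}$ lists. ∎

From now on we fix matrices satisfying (G1) and (G2).

Given queries $v_1,\dots,v_r$, call block $i$ *exposed* if the vectors formed by the last $\rho$ coordinates of $G_iv_1,\dots,G_iv_r$ are linearly dependent. Let $J$ be the set of variables in exposed blocks. The queries are *safe* if they are linearly independent, $J$ is sparse, and $|J|\le N$.

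**Lemma B.3.** *Uniform queries are safe with probability $1-o(1)$. There is a polynomial-time procedure, using $O(rN)$ random bits, that draws uniform queries, aborts if they are unsafe, and otherwise outputs a tuple with those queries. If $\varphi$ is satisfiable, its output law $\mathcal D$ satisfies*
$$\mathcal D(x)=2^{-rm}\Pr_a[x\in V_a^r]\quad\text{for every $x$ with safe queries.}\tag{B.1}$$

*Proof.* By (G1), a block is exposed with probability at most $2^{r-\rho}\le2^{-\rho/2}$, and any $t+1$ of these events are independent. There are $O(\nu)$ families, each with $O(1)$ variables in distinct blocks. So $J$ fails to be sparse with probability $O(\nu2^{-(t+1)\rho/2})=o(1)$. Also $\mathbb E|J|\le\rho N2^{-\rho/2}=o(N)$, and the queries are dependent with probability at most $2^{r-m}$. This proves the first claim.

Fix safe queries. In $V_a$, the $r$ answers of block $i$ form a vector in $\mathbb F^r$ that is the sum of two terms. The first is determined by the values of the variables in the block. The second comes from the last $\rho$ coordinates of $a_i$ and is uniform on a known subspace of $\mathbb F^r$. These second terms are independent of each other and of the random solution.

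If the block is not exposed, that subspace is all of $\mathbb F^r$, so omitting the first term does not change the joint law. For the exposed blocks we draw the values by Lemma B.1. ∎

**Proof of Theorem 4.1.** We have $|V^r|=2^{4rN}$ and $rN=O(\kappa\nu)$. Enumerating the random bits in Lemma B.3 tabulates $\mathcal D$. Thus all steps take time $2^{O(\kappa\nu)}$. For small $\kappa$ we have $n\le2^\nu$, and Step 4 has at most $\nu/2$ groups.

If $\varphi$ is satisfiable, $\mathcal D$ has mass $1-o(1)$, and by (B.1) it is supported on valid tuples. So some group has mass at least $1/\nu$.

Suppose now that Step 4 is passed. The values of $\mathcal D$ on $\mathcal X_0$ differ by a factor of at most 2, so
$$\frac1{2\nu|\mathcal X_0|}\le\mathcal D(x)\le2^{-rm}\qquad(x\in\mathcal X_0).\tag{B.2}$$

Let $x$ be uniform on $\mathcal X_0$. By (B.2) its law is at most $2\nu\mathcal D$. The queries of $x$ are independent. So if $j$ given independent vectors lie in $\langle x\rangle$, then their queries are independent and lie in the span of the queries of $x$. This has probability at most $2\nu\,2^{jr}2^{-jm}\le2^{-j(m-w)}$.

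Lemma A.1 with $U=0$ and $W=\langle x\rangle$ now gives $n\ge\bar n/2$ with probability $1-o(1)$. Finally, (B.2) and $\ell r^2=o(rm)$ give $\bar n/2\ge2^{rm/2}$. ∎

### Appendix C: Satisfiable formulas

**Proof of Theorem 5.1.** Draw $a$ as in Step 3, and let $W$ be a uniform $w$-dimensional subspace of $V_a$. For $x\in\mathcal X_0$, (B.1) and (B.2) give
$$\Pr[x\in W^r]=2^{rm}\mathcal D(x)\prod_{i=0}^{r-1}\frac{2^w-2^i}{2^m-2^i}\ \ge\ \frac{2^{rw}}{4\nu|\mathcal X_0|}.\tag{C.1}$$

Lemma A.1 applies to $W$ with $U=0$. It also applies to $W$ conditioned on $x\in W^r$, with $U=\langle x\rangle$. Indeed, in both cases $W$ is, given $a$, uniform among the $w$-dimensional subspaces of $V_a$ that contain $U$. Denote the corresponding variables by $R$ and $R_x$.

Call $x\in\mathcal X$ *exceptional* if $R_x<1/2$. The expected number of exceptional tuples is at most $4\cdot2^{-\varepsilon m/3}\bar n$. So with probability $1-o(1)$ we have $R\le3/2$, $n\ge\bar n/2$, and at most $n/\nu$ exceptional tuples. Fix such a $B$.

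Let $W^*$ have the law of $W$ conditioned on being isotropic. If $x\in\mathcal X$ is not exceptional, Bayes' rule and (C.1) give
$$\Pr[x\in(W^*)^r]=\Pr[x\in W^r]\;2^{\ell r^2}\frac{R_x}{R}\ \ge\ \frac{2^{rw}}{12\nu\bar n}\ \ge\ \frac{2^{rw}}{24\nu n}.$$

Draw $k-1\ge\frac12n2^{-(r-1)w}$ independent copies of $W^*$. They all miss such an $x$ with probability at most $\exp(-2^w/(48\nu))<2^{-\nu}\le1/n$. So some choice of $k-1$ subspaces covers every tuple that is not exceptional.

Assign each of these tuples to a subspace covering it, and put the exceptional tuples in one further cluster. Each $X(\alpha)$ has entropy at most $w$ in the first $k-1$ clusters, and at most $\dim V=4N$ in the last. Hence $\mathcal H(Z)\le w+4N/\nu\le w+1$. ∎

### Appendix D: Far formulas and the approximation ratio

In Lemmas D.1–D.3 the formula is far. A *box of dimension $s$* is a set $(y_0+K)\times(y_0'+K)$, where $K\subseteq V$ is a subspace of dimension $s$. Recall that a pair $(y,y')$ is valid when $y$, $y'$ and $y+y'$ are valid. Call the pair *good* if it is valid and $B(y,y')=0$.

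**Lemma D.1.** *Let $(1-\varepsilon)w\le s\le rw$. The number of boxes of dimension $s$ that contain at least $2^{(2-\varepsilon)s}$ valid pairs is at most*
$$2^{\,sN(3-\eta/2+42\varepsilon+o(1))},$$
*uniformly in $s$.*

*Proof.* Fix such a box. Parametrize $K$ by $u\mapsto(Pu,Lu)$, where $P\in\mathbb F^{m\times s}$ and $L$ has rows $L_1,\dots,L_N\in\mathbb F^s$. This identifies the valid pairs in the box with a set $E\subseteq\mathbb F^s\times\mathbb F^s$. We attach to the box a short record, and show that the record leaves few choices for $P$ and $L$.

*Step 1: large Fourier coefficients.* For a law $\mu$ on $\mathbb F^s$, write $\hat\mu(\xi)=\mathbb E_{u\sim\mu}(-1)^{\xi\cdot u}$. When $(u,u')$ is uniform on $E$, each of $u$, $u'$ and $u+u'$ has point probabilities at most $2^s/|E|$. By Parseval's identity, each of these three laws satisfies $\sum_\xi\hat\mu(\xi)^2\le2^{\varepsilon s}$.

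Let $\tau=2^{-18\rho-9}$ and $M=16s/\tau^2$, so that $M=O(\nu^{0.76}\log\nu)=o(N)$. By Hoeffding's inequality and a union bound, there is a list $E'$ of $M$ elements of $E$ whose empirical versions of all $3\cdot2^s$ coefficients are within $\tau/2$ of the true ones.

Let $S$ be the set of $\xi$ at which one of the three empirical coefficients has absolute value at least $\tau$. Let $S^+$ be the set of sums of ten elements of $S$. Both sets are determined by $E'$, and
$$0\in S\subseteq S^+,\qquad|S|\le12\cdot2^{\varepsilon s}/\tau^2\le2^{2\varepsilon s},\qquad|S^+|\le2^{20\varepsilon s}.$$

A uniform element of $E'$ gives three random valid vectors $y$, $y'$ and $y+y'$. A linear functional on $V$ restricts to $K$ as an element of $\mathbb F^s$. We use the following fact, which holds for each of the three random vectors.

> **(F)** Let $f:V\to\mathbb F^{p}$ and $\theta:V\to\mathbb F^{p'}$ be linear, with $p\le18\rho$. Suppose that for all $z\ne0$ and all $z'$, the restriction of $z\cdot f+z'\cdot\theta$ lies outside $S$. If $\Pr[\theta=c]\ge2^{-9}$, then $f$ takes every value on the event $\theta=c$.

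Indeed, Fourier inversion gives $\Pr[f=c',\ \theta=c]>2^{-p}\Pr[\theta=c]-\tau\ge0$ for every $c'$.

*Step 2: decoding an assignment.* Let $F$ be the set of blocks $i$ for which at least two nonzero $z\in\mathbb F^{2\rho}$ satisfy $P^\top G_i^\top z\in S$. We claim that for each $i\notin F$ there is $a_i\in\mathbb F^{2\rho}$ with
$$L_i+P^\top G_i^\top a_i\in S.\tag{D.1}$$

Suppose not. Choose $z\ne0$ such that no other nonzero vector is mapped into $S$ by $P^\top G_i^\top$, and let $\theta(v,\sigma)=z\cdot G_iv$. A linear functional vanishes on at least one of $y$, $y'$ and $y+y'$. So for one of the three random vectors, $\Pr[\theta=0]\ge1/3$.

Extend $z$ to a basis of $\mathbb F^{2\rho}$. Let $f$ consist of $\sigma_i$ and the inner products of $G_iv$ with the other $2\rho-1$ basis vectors. The choice of $z$ and the failure of (D.1) give the hypothesis of (F). Hence some valid vector has $G_iv=0$ and $\sigma_i=1$. This contradicts (V1) and proves the claim.

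Set $a_i=0$ for $i\in F$. The first $\rho$ coordinates of the vectors $a_i$ define an assignment to $\Psi$.

*Step 3: violated constraints give linear conditions.* Consider a constraint that this assignment violates and whose set of blocks $I$ is disjoint from $F$. We claim that some nonzero $z$ supported on $I$ has $P^\top G^\top z\in S^+$.

Suppose not. Let $f=(G_iv)_{i\in I}$ and $\theta=(\sigma_i+a_i\cdot G_iv)_{i\in I}$. By (D.1), each of the at most nine components of $\theta$ restricts to an element of $S$. If $z\cdot f+z'\cdot\theta$ restricted to an element of $S$, we would therefore have $P^\top G^\top z\in S^+$. So the hypothesis of (F) holds.

For the random vector $y$, some value $c$ of $\theta$ has probability at least $2^{-9}$, and $f$ takes every value on that event. Taking $f=0$ and using (V1) shows that $c=0$. Now take the value of $f$ that opens all variables of the constraint. Since $\theta=0$, they are opened with their values under the assignment. This contradicts (V2).

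*Step 4: counting.* Choose a maximal collection of violated constraints whose sets of blocks are disjoint from $F$ and from each other. Let $g$ be its size. By (R), $|F|+9g\ge9\eta N$, and so $|F|+g\ge\eta N$.

Take two vectors for each block of $F$ from its definition, and one vector for each chosen constraint from Step 3. This gives $j=2|F|+g\le2N$ linearly independent local vectors $z$ with $P^\top G^\top z\in S^+$.

The record of the box consists of $y_0$, $y_0'$, $E'$, $F$, the vectors $a_i$ and these $j$ local vectors. The number of records is at most $2^{2sM}\nu^{O(N)}=2^{o(sN)}$.

Fix a record. By (G2), $P^\top$ maps between $j-\eta N/2$ and $2N$ known independent vectors into $S^+$. So there are at most $2^{s(m-j+\eta N/2)}|S^+|^{2N}$ choices for $P$. Given $P$, (D.1) leaves at most $2^{s|F|}|S|^N$ choices for $L$. Since $m=3N$ and $j-|F|\ge\eta N$, the product is at most $2^{sN(3-\eta/2+42\varepsilon)}$. ∎

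**Lemma D.2.** *With probability $1-o(1)$ over $B$, every box of dimension $s\in[(1-\varepsilon)w,\,rw]$ contains fewer than $2^{(2-\varepsilon)s}$ good pairs.*

*Proof.* We need only consider the boxes counted in Lemma D.1, which do not depend on $B$. Suppose that one of them has at least $2^{(2-\varepsilon)s}$ good pairs. Then at least $2^{(1-\varepsilon)s-1}$ vectors $y$ each have at least $2^{(1-\varepsilon)s-1}$ good partners $y'$ in the box.

Put $s'=\lceil(1-\varepsilon)s-1\rceil$. We can choose $s'$ linearly independent such vectors $y_i$, and for each of them $s'$ linearly independent partners $y'_{ij}$. The $s'^2$ tensors $y_i\otimes y'_{ij}$ are linearly independent, and $B$ vanishes on all of them.

A fixed box contains at most $2^{2s^3}$ such configurations. Since $s^2=o(N)$ and $\ell s\ge(1-\varepsilon)^2m-o(N)$, the box fails with probability at most
$$2^{2s^3-\ell s'^2}\le2^{-sN(3(1-\varepsilon)^4-o(1))}\le2^{-sN(3-12\varepsilon-o(1))}.$$
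By Lemma D.1, some box of dimension $s$ fails with probability at most $2^{-sN(\eta/2-54\varepsilon-o(1))}$. As $\varepsilon=\eta/200$, the sum over $s$ is $o(1)$. ∎

Fix a map $B$ for which the conclusion of Lemma D.2 holds.

**Lemma D.3.** *Let $(Y,Y')$ be supported on good pairs, with $H(Y,Y')\le rw$. Then*
$$\tfrac12H(Y,Y')\le(1-\varepsilon)w+\frac{110}{\varepsilon}\big(\operatorname{dist}(Y,Y')+I(Y;Y')\big).$$

*Proof.* Put $\bar h=\frac12H(Y,Y')$ and $D=\operatorname{dist}(Y,Y')+I(Y;Y')$. Let $K$ be the subspace given by Theorem 3.1, let $s=\dim K$, and let $\pi:V\to V/K$ be the quotient map.

By (3.2), both $H(Y)$ and $H(Y')$ are within $22\operatorname{dist}(Y,Y')$ of $s$. Since $H(Y)+H(Y')=2\bar h+I(Y;Y')$, we get $|s-\bar h|\le22D$. Moreover,
$$\operatorname{dist}(Y,U_K)=H(\pi Y)+\tfrac12\big(s-H(Y)\big).$$
So $H(\pi Y)\le22D$, and likewise $H(\pi Y')\le22D$. It follows that
$$H(Y,Y'\mid\pi Y,\pi Y')\ge2\bar h-44D\ge2s-88D.$$
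Hence some box of dimension $s$ contains at least $2^{2s-88D}$ good pairs.

Suppose that $\bar h>(1-\varepsilon)w+110D/\varepsilon$. Then $s>(1-\varepsilon)w+88D/\varepsilon$, so $s\ge(1-\varepsilon)w$ and $88D\le\varepsilon s$. Also $s\le\bar h+22D\le2\bar h\le rw$. This contradicts Lemma D.2. ∎

**Proof of Theorem 6.1.** Split the clusters until each has at most $2^{rw}$ elements. This adds at most $n2^{-rw}$ clusters and does not increase $\mathcal H(Z)$, so it suffices to treat the refined partition. It has at most $2n\,2^{-(r-1)w+\varepsilon rw/4}$ clusters. Since $r\to\infty$,
$$H(X\mid Z)=\log n-H(Z)\ge(1-\varepsilon/2)rw.\tag{D.2}$$

Let $A=(\alpha^1,\dots,\alpha^r)$ be a uniform ordered basis of $\mathbb F^r$, independent of $X$. Define
$$Y_i=X(\alpha^i),\qquad Q_i=(Z,A,Y_1,\dots,Y_i),\qquad h_i=H(Y_{i+1}\mid Q_i).$$
Then $h_0=\mathcal H(Z)$, and $\sum_{i=0}^{r-1}h_i=H(X\mid Z)$ by the chain rule. The law of $A$ is invariant under fixed changes of basis. So every nonzero linear combination of $Y_{i+1},\dots,Y_r$ has entropy $h_i$ given $Q_i$.

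Fix $1\le i\le r-2$. Given any value of $Q_i$, the pair $(Y_{i+1},Y_{i+2})$ is supported on good pairs. Its entropy is at most $rw$ by the bound on cluster sizes. We apply Lemma D.3 to this conditional law and average over $Q_i$. The average of half the joint entropy is $(h_i+h_{i+1})/2$. The average mutual information is $h_i-h_{i+1}$, which in particular is nonnegative.

To bound the average Ruzsa distance, let $Y'$ be a copy of $Y_{i+2}$ given $Q_i$ that is conditionally independent of $Y_{i+1}$. The sum $\Sigma=Y_{i+1}+Y'$ is a function of each of the pairs
$$(Y_{i+1},\,Y')\qquad\text{and}\qquad(Y_{i+1}+Y_i,\;Y'+Y_i).$$
Given $Q_{i-1}$, each pair has entropy at most $2h_{i-1}$. Together the pairs are equivalent to $(Y_i,Y_{i+1},Y')$, which has entropy $h_{i-1}+2h_i$ given $Q_{i-1}$. By (3.3),
$$H(\Sigma\mid Q_i)\le H(\Sigma\mid Q_{i-1})\le3h_{i-1}-2h_i.$$
The average Ruzsa distance equals $H(\Sigma\mid Q_i)-h_i$, so it is at most $3(h_{i-1}-h_i)$. Lemma D.3 therefore yields
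$$h_{i+1}\le(1-\varepsilon)w+\frac{110}\varepsilon\big[3(h_{i-1}-h_i)+(h_i-h_{i+1})\big].$$

Sum over $1\le i\le r-2$ and add $h_0+h_1\le2h_0$. The brackets telescope to at most $4h_0$, which gives
$$H(X\mid Z)\le(1-\varepsilon)rw+(2+440/\varepsilon)\,\mathcal H(Z).$$
Comparing with (D.2), we obtain $\mathcal H(Z)\ge\varepsilon^2rw/900$. ∎

**Proof of Corollary 6.1.** Given $b$, choose $\kappa$ so small that Algorithm 1, followed by any algorithm with the stated running time, takes time $O(2^{\beta\nu})$. Let $c=\varepsilon^2\kappa/10^6$, and suppose that an algorithm as in the corollary exists.

Consider first (2.1) and (2.2). Divide the costs by $n(2^r-1)$ and by $n$ respectively. By (3.1), the normalized cost of a partition lies between $\mathcal H(Z)$ and $\mathcal H(Z)+r$.

Run the algorithm on the output of the reduction. Answer "satisfiable" exactly when it returns at most $k2^w$ clusters with normalized cost below $\varepsilon^2rw/1000$. Since $n\le2^\nu$, we have
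$$(\log n)^{0.4}\le w\qquad\text{and}\qquad\log\log n\le\log\nu\le101r/\kappa .$$

If $\varphi$ is satisfiable, Theorems 4.1 and 5.1 show that with probability $1-o(1)$, $n$ is large and the normalized optimum is at most $2w$. So with probability at least $2/3-o(1)$ the returned cost is at most $2wc\log\log n<\varepsilon^2rw/4000$, and we answer correctly.

If $\varphi$ is far, then $k2^w\le k2^{\varepsilon rw/4}$, and Theorem 6.1 shows that we answer correctly with probability $1-o(1)$. Repeating the test twice gives a bounded-error algorithm that contradicts Gap-ETH.

For (2.3), multiply every input vector by $\nu$ and divide costs by $\nu n(2^r-1)$. Given a mixture, assign each vector to the component under which it is most likely. By Gibbs' inequality, the impurity of this partition is at most the value of (2.3). Conversely, given a partition into at most $k$ clusters, the uniform mixture of the distributions $\bar p_C$ has value at most the impurity plus $n\log k\le n\nu$. This adds at most 1 to the normalized optimum, which is therefore still at most $2w$ for a satisfiable formula. The same test applies. ∎
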